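# Finite Sample Bounds for Non-Parametric Regression: Optimal Uniform Rates under Unknown and Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a periodic function of $d$ variables and of its derivatives, in the supremum norm, from $n$ noisy evaluations. We determine the finite-sample minimax error, up to constants, for Hölder–Zygmund classes with an arbitrary smoothness profile. For dominating mixed smoothness $r$, the error for the function itself is
$$(\log n/n)^{\frac r{2r+1}}(\log n)^{\frac{(d-1)(r+1)}{2r+1}},$$
and sequential sampling cannot improve it. A single trigonometric polynomial, computed without knowledge of the smoothness, attains the minimax rate for all derivatives at once over every class with a log-concave profile. These include the isotropic, anisotropic and mixed classes and all their intersections. For arbitrary profiles and uniform sampling, adaptation is free if and only if $d\le2$. For $d\ge3$ it costs a factor $(\log n)^{(d-2)/4}$, up to $(\log\log n)^{1/4}$.

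## 1 Introduction and Motivation

Sequential decision problems need regression estimates that are accurate at every point and cheap to store. With this motivation, Maran and Restelli (2024) introduced DUPA, an algorithm that outputs a trigonometric polynomial $\hat f$. Their main theorem concerns a periodic $f$ with $\|f\|_{\mathcal C^\nu}\le L$ and $\sigma$-sub-Gaussian noise. It states that, with probability $1-\delta$ and for all $|\alpha|<\nu$,
$$\|D^\alpha\hat f-D^\alpha f\|_\infty\lesssim \Big(\frac{\log(n/\delta)}{n}\Big)^{\frac{\nu-|\alpha|}{2\nu+d}}L^{\frac{2|\alpha|+d}{2\nu+d}}\sigma^{\frac{2\nu-2|\alpha|}{2\nu+d}}.\tag{1}$$
The algorithm needs $\nu$ and $L$, and the exponent deteriorates with $d$. The authors ask whether dominating mixed smoothness allows bounds that suffer less from the dimension.

The usual tools do not give a sharp answer. DUPA relies on smoothing kernels of bounded $L^1$ norm, and so does the adaptation theory of Goldenshluger and Lepski (2009). The kernels suited to mixed smoothness have $L^1$ norms that grow like a power of $\log n$. Moreover, the best hyperbolic cross for $f$ is not the best one for $\partial_1f$, so it is unclear whether one estimator can serve both.

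### 1.1 Contributions and paper structure

1. **One estimator for all log-concave profiles.** Our algorithm, SPLICE, is minimax optimal for all derivatives simultaneously, without knowing the class (Theorem 3). On isotropic classes it gives (1), with as few coefficients as DUPA and without using $\nu$ or $L$.
2. **Sharp rates for mixed smoothness.** Corollary 4 gives the exact powers of $n$ and $\log n$ under any finite set of mixed smoothness constraints. For the classical mixed class, $d$ affects only the logarithm. This answers the question above.
3. **A matching lower bound.** It holds for every profile, sample size and confidence level $\delta\le1/4$, and for sequential designs (Theorem 5).
4. **The price of adaptation.** Log-concavity can be dropped when $d\le2$. When $d\ge3$, SPLICE loses at most $(\log n)^{(d-2)/4}(\log\log n)^{1/4}$, and a loss of $(\log n)^{(d-2)/4}$ is unavoidable under uniform sampling (Theorem 6).

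**Paper structure.** Section 2 defines the classes and Section 3 the linear estimators. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses earlier work. The proofs are in the appendices.

## 2 Preliminaries

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $\mathbb N=\{0,1,\dots\}$ and $|j|=\sum_ij_i$. Fix $\delta\in(0,1/4]$ and an integer $m\ge0$, the highest order of derivative of interest. Let $\mathcal A=\{\alpha\in\mathbb N^d:|\alpha|\le m\}$. Unless stated otherwise, constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $d$ and $m$.

**Assumption 1** *(Passive design).* We observe $y_i=f(x_i)+\xi_i$ for $i\le n$. The pairs $(x_i,\xi_i)$ are independent, $x_i$ is uniform on $\mathbb T^d$, and for known $\sigma>0$ and $\kappa\ge1$,
$$\mathbb E[\xi_i\mid x_i]=0,\qquad \mathbb E[|\xi_i|^p\mid x_i]\le\tfrac{p!}{2}\sigma^2(\kappa\sigma)^{p-2}\quad(p=2,3,\dots).$$

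Sub-Gaussian noise satisfies this with $\kappa=1$ and $\sigma$ a constant multiple of its parameter. Noise of variance at most $\sigma^2$ and magnitude at most $\kappa\sigma$ satisfies it too. Our rates do not involve $\kappa$, so they are also second-order bounds.

**Periodic functions and dyadic blocks.** Fix a smooth even function $v$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,5/4]$ and to $0$ on $[3/2,\infty)$. Let $\chi_0=v$ and $\chi_l(k)=v(2^{-l}k)-v(2^{1-l}k)$ for $l\ge1$. These functions are nonnegative and sum to one. Also $\chi_l(k)=0$ for $|k|\ge2^{l+1}$, and $\chi_l(k)=1$ for $\frac342^l\le|k|\le\frac542^l$. For $j\in\mathbb N^d$ and finite $\Lambda\subset\mathbb N^d$, put
$$K_j(x)=\sum_{k\in\mathbb Z^d}\prod_{i=1}^d\chi_{j_i}(k_i)\,e^{2\pi \mathrm i k\cdot x},\qquad K_\Lambda=\sum_{j\in\Lambda}K_j,\qquad f_\Lambda=K_\Lambda*f .$$

A *profile* is any array $b=(b_j)_{j\in\mathbb N^d}$ of nonnegative numbers. Its class is
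$$\mathcal H(b)=\{f\in C(\mathbb T^d):\ \|K_j*f\|_\infty\le b_j\text{ for all }j\}.$$
The profile is *log-concave* if $b_j=2^{-\varphi(j)}$ for a convex $\varphi:\mathbb R^d\to(-\infty,\infty]$. This property is preserved by intersections of classes. Three examples are classical (Schmeisser and Triebel, 1987).

- $b_j=L2^{-\nu\max_ij_i}$ gives the isotropic Hölder–Zygmund ball. It contains a ball of $\mathcal C^\nu$ of radius $c_\nu L$.
- $b_j=L2^{-\max_i\nu_ij_i}$ gives the anisotropic ball.
- $b_j=L2^{-r|j|}$ gives the ball of $\mathbf H^r_\infty=S^r_{\infty,\infty}B$, the space of dominating mixed smoothness $r$.

### 2.1 Bias, variance and the rate

Let $w_\alpha(j)=2\alpha\cdot j+|j|$, and define
$$B_\alpha(\Lambda)=\sum_{j\notin\Lambda}2^{\alpha\cdot j}b_j,\qquad W_\alpha(\Lambda)=\sum_{j\in\Lambda}2^{w_\alpha(j)},\qquad S(W)=\sigma\sqrt{\frac{W\log((1+W)/\delta)}{n}}.$$
The minimax error for $D^\alpha f$ will be
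$$R_\alpha(b)=\inf_{\Lambda\text{ finite}}\big\{B_\alpha(\Lambda)+S(W_\alpha(\Lambda))\big\}.\tag{2}$$
When $R_\alpha(b)<\infty$, the series $\sum_jD^\alpha K_j*f$ converges uniformly to $D^\alpha f$, by (F1) of Appendix D.

Write $\mathcal J_h=\{j:|j|<h\}$, and let $h(\Lambda)$ be the least $h\ge1$ with $\Lambda\subset\mathcal J_h$. For nonempty $\Lambda$ we have $2^{h(\Lambda)-1}\le W_\alpha(\Lambda)\le2^{Ch(\Lambda)}$. Hence, for every finite $\Lambda$,
$$h(\Lambda)+\log(1/\delta)\asymp\log\big((1+W_\alpha(\Lambda))/\delta\big).\tag{3}$$

## 3 Approximation via Convolution Kernels

Given a bounded pilot function $g$ and a batch $I$ of observations, let
$$\hat f_\Lambda[g,I]=K_\Lambda*g+\frac1{|I|}\sum_{i\in I}\big(y_i-g(x_i)\big)K_\Lambda(\cdot-x_i).$$
This estimator of $f_\Lambda$ is unbiased and additive in $\Lambda$. The $L^1$ norm of $K_\Lambda$ plays no role in its fluctuations.

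**Lemma 1.** *Let $g$ be deterministic, $\alpha\in\mathcal A$, $u\ge h(\Lambda)$ and $\kappa^2W_0(\Lambda)u\le|I|$. With probability at least $1-e^{-u}$,*
$$\|D^\alpha(\hat f_\Lambda[g,I]-f_\Lambda)\|_\infty\lesssim(\sigma+\|f-g\|_\infty)\sqrt{W_\alpha(\Lambda)u/|I|}.$$

### 3.1 A library of frequency sets

Set $\tau=\log(n/\delta)$ and $Q=\lceil\tau^2\rceil$. Let $J$ be the largest integer with $2^J\le c_0n/(\kappa^2\tau^{2d+2})$, for a small constant $c_0$, and write $\mathcal J=\mathcal J_{J+1}$. There are too many subsets of $\mathcal J$ to compare them all at no cost, so we select from a library. Put
$$\Pi_h=\begin{cases}1&d\le2,\\ h^{(d-2)/4}(\log eh)^{1/4}&d\ge3,\end{cases}\qquad s_h=h^{d-1}/\Pi_h^2\ \ge1.$$

For affinely independent $z_0,\dots,z_e\in\mathbb Z^d$, with $0\le e\le d$, the *tile* with these vertices is
$$\Big\{z_0+\sum_{i=1}^et_i(z_i-z_0):|t_i|\le1\Big\}\cap(z_0+2d\,\mathbb Z^d).$$
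For $\alpha\in\mathcal A$ and integers $1\le h\le J+1$ and $0\le l\le(2m+d)h$, let $E_{\alpha,h,l}=\{j\in\mathcal J_h:w_\alpha(j)<l\}$. We define two kinds of *pieces*, each with a length.

- **Type I**, of length $h$: the union of $E_{\alpha,h,l}$ and at most $(2d)^d(2+d\log_2h)$ tiles with vertices in $\mathcal J_h$, intersected with $\mathcal J_h$.
- **Type II**, of length $h\Pi_h^2$: any $\Lambda\subset\mathcal J_h\setminus E_{\alpha,h,l}$ with $W_\alpha(\Lambda)\le s_h2^l$.

Let $\ell(\Lambda)$ be the smallest length given to the piece $\Lambda$. A *model* $M$ is a pair of disjoint, possibly empty, pieces $(\Lambda_1,\Lambda_2)$. In set operations $M$ stands for $\Lambda_1\cup\Lambda_2$. For $G\subset\mathcal J$ and a large constant $C_1$, define
$$\operatorname{pen}_\alpha(M,G)=C_1\sigma\sum_{i=1}^2\sqrt{\frac{W_\alpha(\Lambda_i\cap G)\,(\ell(\Lambda_i)+\log(1/\delta))}{n}},\qquad \operatorname{pen}_\alpha(M)=\operatorname{pen}_\alpha(M,\mathcal J).$$
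A set is *lattice-convex* if it is the intersection of $\mathbb Z^d$ with a convex set.

**Lemma 2.** *(i) Every piece satisfies $h(\Lambda)\le\ell(\Lambda)\le(J+1)^d$, and $\sum_\Lambda e^{-C\ell(\Lambda)}\le1$.*

*(ii) For every $X\subset\mathcal J$ and $\alpha\in\mathcal A$, some model $M\supset X$ has $\operatorname{pen}_\alpha(M)\lesssim\Pi_{J+1}S(W_\alpha(X))$. If $X$ is lattice-convex, the factor $\Pi_{J+1}$ can be omitted.*

## 4 The SPLICE Algorithm: Design and Bounds

The algorithm selects one model for each derivative. It then partitions the frequencies and uses, in each part, the model of the derivative that is most sensitive there.

The parts are *cells*. A cell is a set $\{j\in\mathcal J:\zeta\cdot j\ge t_\zeta\text{ for all }\zeta\in\{-m,\dots,m\}^d\}$, with thresholds $t_\zeta\in\mathbb Z\cup\{-\infty\}$. For a nonempty cell $G$, let $\theta_{\alpha\beta}(G)=\max_{j\in G}2^{(\alpha-\beta)\cdot j}$.

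**Algorithm 1 (SPLICE).** *Input:* the sample and $\sigma,\kappa,\delta,m$.

1. Split the sample into batches $I_1,\dots,I_Q$ of size $\lfloor n/(2Q)\rfloor$ and a remainder $I$.
2. Set $g_0=0$ and $g_q=\hat f_{\mathcal J}[g_{q-1},I_q]$ for $q\le Q$. From now on write $\hat f_\Lambda=\hat f_\Lambda[g_Q,I]$.
3. For each $\beta\in\mathcal A$ and each model $M$, compute
$$\hat B_\beta(M)=\max_{\alpha,G,M'}\frac{\big[\|D^\alpha\hat f_{(G\cap M')\setminus M}\|_\infty-\operatorname{pen}_\alpha(M')\big]_+}{\theta_{\alpha\beta}(G)},$$
where the maximum is over $\alpha\in\mathcal A$, nonempty cells $G$ and models $M'$.
4. Let $\hat M_\beta$ minimize $\hat B_\beta(M)+\operatorname{pen}_\beta(M)$, and call the minimum $\hat R_\beta$.
5. Assign each $j\in\mathcal J$ to the first $\beta$, in a fixed order, that minimizes $2^{-\beta\cdot j}\hat R_\beta$. Let $G_\beta$ be the set assigned to $\beta$.
6. Return $\hat f=\hat f_{\hat\Lambda}$, where $\hat\Lambda=\bigcup_\beta(G_\beta\cap\hat M_\beta)$.

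**Assumption 2** *(Resolution).* We have $f\in\mathcal H(b)$, $J\ge0$, and
$$\sum_{|j|>J}b_j\le\sigma\sqrt{2^J/n},\qquad\sum_jb_j\le2^Q\sigma.$$

With the other parameters fixed, this holds for large $n$ whenever $b_j$ decays exponentially in $|j|$. In the isotropic case it holds once $J\ge0$ and $\sigma\ge Ln^{-\nu/d}(\kappa\tau)^{C_\nu}$. A condition of this kind is necessary, since even $n$ noiseless samples leave an error of order $Ln^{-\nu/d}$.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the output of SPLICE satisfies*
$$\|D^\alpha\hat f-D^\alpha f\|_\infty\lesssim\Pi\,R_\alpha(b)\qquad\text{for all }\alpha\in\mathcal A\text{ with }R_\alpha(b)<\infty,$$
*and its number $N$ of nonzero Fourier coefficients satisfies $S(N)\lesssim\Pi R_0(b)$. Here:*

- *$\Pi=1$ if $b$ is log-concave, or if $d\le2$;*
- *$\Pi=\Pi_{J+1}\lesssim(\log n)^{(d-2)/4}(\log\log n)^{1/4}$ otherwise.*

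*If $b$ is known, adding at most $|\mathcal A|$ pieces to the library gives $\Pi=1$ for every profile. The constants do not depend on $b$.*

**Proof sketch.** Each pilot round halves the error until it is of order $\sigma$. Inclusion–exclusion bounds the noise on a difference of two models by the sum of their penalties. Step 5 ensures that the model chosen for $\beta$ contributes at most $\hat R_\alpha$ to the error of the $\alpha$-th derivative. This gives an oracle inequality, and Lemma 2 converts it into (2).

### 4.1 Explicit rates

Let $\mathcal V\subset[0,\infty)^d$ be a finite set of smoothness vectors and $\varphi(x)=\max_{r\in\mathcal V}r\cdot x$. Suppose that $\varphi(x)>\alpha\cdot x$ on the simplex $\Delta=\{x\ge0:|x|=1\}$. Define
$$\gamma_\alpha=\min_{x\in\Delta}\frac{\varphi(x)-\alpha\cdot x}{2\varphi(x)+1},\qquad q_\alpha=\text{the dimension of the set of minimizers}.$$

**Corollary 4.** *Let $b_j=L2^{-\varphi(j)}$, $\bar n=nL^2/\sigma^2\ge1$ and $\varepsilon=\log(\bar n/\delta)/\bar n$. If $\varepsilon\le\varepsilon_0$, then*
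$$R_\alpha(b)\asymp L\,\varepsilon^{\gamma_\alpha}\big(\log(1/\varepsilon)\big)^{q_\alpha(1-\gamma_\alpha)}.$$
*Under Assumptions 1 and 2, with probability at least $1-\delta$, SPLICE attains this rate for all such $\alpha\in\mathcal A$, with*
$$N\lesssim\varepsilon^{2\gamma_0-1}\big(\log(1/\varepsilon)\big)^{2q_0(1-\gamma_0)}.$$
*Here $\varepsilon_0>0$ and the constants may also depend on $\mathcal V$.*

| Class | $\gamma_\alpha$ | $q_\alpha$ |
|---|---|---|
| Isotropic | $\dfrac{\nu-\lvert\alpha\rvert}{2\nu+d}$ | $0$ |
| Anisotropic | $\dfrac{1-\sum_i\alpha_i/\nu_i}{2+\sum_i1/\nu_i}$ | $0$ |
| Mixed | $\dfrac{r-\max_i\alpha_i}{2r+1}$ | $\#\{i:\alpha_i=\max_k\alpha_k\}-1$ |

The first row gives (1), because Assumption 2 forces $\log(\bar n/\delta)\lesssim\tau$. The last row with $\alpha=0$ is the rate in the abstract. Adding up the errors of the blocks one at a time, as a term-by-term analysis does, would give the larger factor $(\log n)^{d-1}$.

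### 4.2 Space complexity

Prediction uses only the $N$ coefficients. In the isotropic case $N\lesssim\varepsilon^{-d/(2\nu+d)}$, the size of DUPA with oracle tuning. In the mixed case $N$ is at most $\varepsilon^{-1/(2r+1)}$ times a power of $\log(1/\varepsilon)$.

We make no claim of faster training, since steps 3 and 4 are exhaustive searches. The log-concave case needs only the Type I pieces, of which there are $\exp(O((\log\log n)^2))$.

## 5 Lower bound

In both theorems the noise is i.i.d. $\mathcal N(0,\sigma^2)$. A *sequential algorithm* may be randomized and may choose each query from the earlier observations.

**Theorem 5.** *Let $b$ be any profile with $0<R_\alpha(b)<\infty$. For every sequential algorithm that makes $n$ queries and outputs a function $\hat u$, there is $f\in\mathcal H(b)$ such that*
$$\mathbb P_f\big(\|\hat u-D^\alpha f\|_\infty>cR_\alpha(b)\big)>\delta.$$

Hence (2) is the minimax error for every profile satisfying Assumption 2. The proof hides many peaks at random positions. A hypercube of peaks at fixed positions would not work, because a design concentrated at those positions is much more informative than the uniform one.

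**Theorem 6.** *Let $d\ge3$ and $\delta=1/4$, and let the design be i.i.d. uniform. For all large $n$ and every estimator $\hat f$, there are a coordinatewise nonincreasing profile $b$ and $f\in\mathcal H(b)$, satisfying Assumption 2, such that*
$$\mathbb P_f\big(\|\hat f-f\|_\infty\ge c(\log n)^{(d-2)/4}R_0(b)\big)\ge1/2,\qquad R_0(b)>0.$$

## 6 Related works

**Parametric approaches.** Our starting point is Maran and Restelli (2024). Their sub-Gaussian estimate omits the fluctuation of $f$ at the randomly perturbed query, so its noise level should include the oscillation of $f$. We do not use that estimate, and our pilot removes the corresponding term. Refitting residuals on fresh batches is an idea from multilevel Monte Carlo approximation (Krieg, 2019). Chen and Christensen (2018) prove optimal uniform rates for series estimators and their derivatives on isotropic classes.

**Non-parametric approaches.** The isotropic rate is due to Stone (1982). Donoho (1994) related uniform risk to optimal recovery, and (2) is in that spirit. Bertin (2004) treated anisotropic classes, and Lepski (2013) adapted to them. Lepski (2016) showed that derivatives of one adaptive density estimator are optimal, for isotropic classes or for derivatives of equal order in all variables. Paquier et al. (2026) proved the isotropic lower bound, with its logarithm, for sequential designs.

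Steps 3 and 4 are a variant of the rule of Goldenshluger and Lepski (2009), with code-length weights as in Barron, Birgé and Massart (1999). The oracle inequality of Goldenshluger and Lepski has a constant proportional to the largest $L^1$ norm of the kernels. It therefore does not give sharp rates on hyperbolic crosses. The proof of Theorem 6 adapts the second-moment argument for sparse linear functionals (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017). The tiles play the role of the discrete John theorem of Tao and Vu (2008), for sets that need not be symmetric.

**Mixed smoothness.** Neumann (2000) studied $L^2$ risk. Without noise, Käßemodel, Pozharska and Ullrich (2026) determined the uniform recovery error on $\mathbf H^r_\infty$, and Adcock and Gupta (2026) studied recovery under unknown anisotropy. We know of no earlier sharp uniform rate under noise for these classes, even with known smoothness.

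## 7 Conclusions

The guarantee (1) is a special case of one formula, (2), which gives the minimax uniform error for a general smoothness profile. When the profile is log-concave, a parametric estimator attains it for all derivatives without knowing the profile.

### 7.1 Future works

A factor $(\log\log n)^{1/4}$ separates Theorems 3 and 6 for general profiles when $d\ge3$. We also do not know whether other designs can lower the price in Theorem 6, or whether selection can be done in nearly linear time.

## A Proofs of Section 3

### Proof of Lemma 1

Let $K=D^\alpha K_\Lambda$ and $\bar\sigma=\sigma+\|f-g\|_\infty$. The Fourier multiplier of $K_\Lambda$ lies in $[0,1]$, so it dominates its square. Parseval's identity gives $\|K\|_2^2\lesssim W_\alpha(\Lambda)$. The spectrum of $K_\Lambda$ has at most $4^dW_0(\Lambda)$ points, so $\|K\|_\infty\lesssim\sqrt{W_0(\Lambda)W_\alpha(\Lambda)}$.

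The residuals $r_i=y_i-g(x_i)$ satisfy $\mathbb E[|r_i|^p\mid x_i]\le\frac{p!}2(2\bar\sigma)^2(2\kappa\bar\sigma)^{p-2}$. Apply (F2) to the variables $r_iK(x-x_i)$. For fixed $x$, with probability at least $1-2e^{-t}$, the error at $x$ is at most
$$C\bar\sigma\sqrt{W_\alpha(\Lambda)}\Big(\sqrt{t/|I|}+\kappa\sqrt{W_0(\Lambda)}\;t/|I|\Big).$$
The error is a trigonometric polynomial of degree below $2^{h(\Lambda)}$ in each variable. By (F1), it suffices to bound it on a grid of $e^{Ch(\Lambda)}$ points. Take $t$ to be a large constant times $u$ and use a union bound. Since $\kappa^2W_0(\Lambda)u\le|I|$, the second term is at most a constant times the first. ∎

### Proof of Lemma 2

Each layer $\{j\in\mathcal J_h:w_\alpha(j)=l\}$ has at most $h^{d-1}$ points. Therefore
$$W_\alpha(E_{\alpha,h,l})\le h^{d-1}2^l.\tag{4}$$

**(Part 1: Counting.)** The bounds on $\ell$ follow from the definitions. For given $h$, there are $\exp(O(\log^2(eh)))\le e^{Ch}$ pieces of Type I.

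For Type II, fix $\alpha,h,l$ and put $\pi_j=\Pi_h^{-2}2^{l-w_\alpha(j)}$ for $j\in\mathcal J_h\setminus E_{\alpha,h,l}$. Then $\sum_j\pi_j\le2s_h$. Summing over all subsets gives $\sum_\Lambda\prod_{j\in\Lambda}\pi_j\le e^{2s_h}$. A Type II piece has at most $s_h$ elements, so
$$\sum_{j\in\Lambda}\log(1/\pi_j)\le s_h\log\Pi_h^2+\sum_{j\in\Lambda}2^{w_\alpha(j)-l}\le s_h\log(e\Pi_h^2).$$
The number of such pieces is thus at most $\exp(3s_h\log(e\Pi_h^2))\le\exp(Ch\Pi_h^2)$. There are $O(h)$ choices of $(\alpha,l)$, and summing over $h$ proves (i).

**(Part 2: Tiles.)** We claim that a finite lattice-convex set $Y$ is covered by at most $(2d)^d$ tiles, each with vertices in $Y$ and with at most $|Y|$ points.

Let $Y'$ be a nonempty intersection of $Y$ with a residue class modulo $2d\,\mathbb Z^d$, and let $e$ be its affine dimension. Choose $z_0,\dots,z_e\in Y'$ spanning a simplex of maximal $e$-volume. Write $x\in Y'$ as $z_0+\sum_it_i(z_i-z_0)$. Replacing $z_i$ by $x$ multiplies the volume by $|t_i|$, so $|t_i|\le1$. Hence the tile with these vertices contains $Y'$.

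On this tile, consider the injective map
$$x\mapsto z_0+\frac1{2d}\Big((x-z_0)+\sum_i(z_i-z_0)\Big)=z_0+\sum_i\frac{t_i+1}{2d}(z_i-z_0).$$
The first expression shows that the image is an integer point. The second shows that it lies in the simplex. By lattice-convexity it lies in $Y$, which proves the claim.

**(Part 3: Lattice-convex sets.)** If $X$ is empty, take the empty model. Otherwise let $h=h(X)$, $l^*=\max_Xw_\alpha$ and $l=\max\{0,l^*-\lceil(d-1)\log_2h\rceil\}$. By (4), $W_\alpha(E_{\alpha,h,l})\le2^{l^*}\le W_\alpha(X)$; this set is empty when $l=0$.

Apply Part 2 to each slice $X\cap\{w_\alpha=l'\}$ with $l\le l'\le l^*$. The tiles of a slice lie in its hyperplane. Together with $E_{\alpha,h,l}$ they give a Type I piece $\Lambda\supset X$ with $\ell(\Lambda)\le h$ and $W_\alpha(\Lambda)\le(1+(2d)^d)W_\alpha(X)$. By (3), the model $(\Lambda,\emptyset)$ has penalty at most $CS(W_\alpha(X))$.

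**(Part 4: Arbitrary sets.)** Let $h=h(X)$, and let $l\ge0$ be the least integer with $s_h2^l\ge W_\alpha(X)$. Then $l\le(2m+d)h$. The set $\Lambda_1=E_{\alpha,h,l}$ is a Type I piece, and (4) gives $W_\alpha(\Lambda_1)\le2\Pi_h^2W_\alpha(X)$. The set $\Lambda_2=X\setminus\Lambda_1$ is a Type II piece, with $W_\alpha(\Lambda_2)\le W_\alpha(X)$ and $\ell(\Lambda_2)\le h\Pi_h^2$. By (3), each contributes at most $C\Pi_hS(W_\alpha(X))$ to the penalty. ∎

## B Proofs of Section 4

### Proof of Theorem 3

The choice of $J$ gives $J+1\lesssim\tau$ and
$$\kappa^2W_0(\mathcal J)\le\kappa^22^{J+1}(J+1)^{d-1}\lesssim c_0n/\tau^{d+3}.\tag{5}$$

**(Part 1: The pilot.)** Let $e_q=\|f-g_q\|_\infty$. Condition on $g_{q-1}$ and apply Lemma 1 with $\alpha=0$, $\Lambda=\mathcal J$ and $u=J+1+\log(2Q/\delta)\lesssim\tau$. We have $|I_q|\gtrsim n/\tau^2$. By (5), for small $c_0$, with probability at least $1-\delta/(2Q)$,
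$$e_q\le\sum_{|j|>J}b_j+\tfrac12(\sigma+e_{q-1})\le\tfrac32\sigma+\tfrac12e_{q-1}.$$
Since $e_0\le2^Q\sigma$, we get $e_Q\le4\sigma$ with probability at least $1-\delta/2$. Condition on a pilot with this property.

**(Part 2: The noise.)** Let $Z_\Lambda=\hat f_\Lambda-f_\Lambda$. For a piece $\Lambda$, the sets $G\cap\Lambda$ take at most $(2mh(\Lambda)+2)^{(2m+1)^d}\le e^{C\ell(\Lambda)}$ values as $G$ ranges over cells.

For pieces $\Lambda,\Lambda'$, apply Lemma 1 to $G\cap\Lambda\cap\Lambda'$ with $u=C'(\ell(\Lambda)+\ell(\Lambda'))+\log(1/\delta)$. Here $u\lesssim\tau^d$ and $|I|\ge n/2$, so its hypothesis follows from (5). For large $C'$, Lemma 2(i) and a union bound show that, with probability at least $1-\delta/2$,
$$\|D^\alpha Z_{G\cap\Lambda\cap\Lambda'}\|_\infty\lesssim\sigma\sqrt{W_\alpha(G\cap\Lambda\cap\Lambda')\big(\ell(\Lambda)+\ell(\Lambda')+\log(1/\delta)\big)/n}$$
for all $\alpha,G,\Lambda,\Lambda'$. We work on this event.

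The weight of the intersection is at most both $W_\alpha(G\cap\Lambda)$ and $W_\alpha(G\cap\Lambda')$. Summing over the four pairs of pieces of two models gives, for large $C_1$,
$$\|D^\alpha Z_{G\cap M\cap M'}\|_\infty\le\tfrac13\big(\operatorname{pen}_\alpha(M,G)+\operatorname{pen}_\alpha(M',G)\big).\tag{6}$$
Now $Z_{(G\cap M')\setminus M}=Z_{G\cap M'}-Z_{G\cap M\cap M'}$. Apply (6) to the pairs $(M',M')$ and $(M,M')$, and bound the signal by (F1). This yields
$$\|D^\alpha\hat f_{(G\cap M')\setminus M}\|_\infty\le C\sum_{j\in G\setminus M}2^{\alpha\cdot j}b_j+\operatorname{pen}_\alpha(M,G)+\operatorname{pen}_\alpha(M',G).\tag{7}$$

**(Part 3: Oracle inequality.)** By the definition of $\theta_{\alpha\beta}$,
$$\operatorname{pen}_\alpha(M,G)\le\theta_{\alpha\beta}(G)\operatorname{pen}_\beta(M),\qquad\sum_{j\in G\setminus M}2^{\alpha\cdot j}b_j\le\theta_{\alpha\beta}(G)B_\beta(M).\tag{8}$$
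Inserting (8) in (7) gives $\hat B_\beta(M)\le CB_\beta(M)+\operatorname{pen}_\beta(M)$. Hence
$$\hat R_\beta\lesssim O_\beta:=\min_M\{B_\beta(M)+\operatorname{pen}_\beta(M)\}.\tag{9}$$

Each condition defining $G_\beta$ is vacuous, impossible, or of the form $(\beta-\alpha)\cdot j\ge t$ with $t$ an integer. So $G_\beta$ is a cell. If it is nonempty, step 5 gives
$$\theta_{\alpha\beta}(G_\beta)\,\hat R_\beta\le\hat R_\alpha\qquad\text{for all }\alpha\in\mathcal A.\tag{10}$$

Fix $\alpha$ with $R_\alpha(b)<\infty$, and let $M$ attain $O_\alpha$. Since the $G_\beta$ partition $\mathcal J$,
$$\hat f-f=(f_M-f)+Z_M+\sum_\beta\Big(\hat f_{(G_\beta\cap\hat M_\beta)\setminus M}-\hat f_{(G_\beta\cap M)\setminus\hat M_\beta}\Big).$$
After applying $D^\alpha$, the first two terms have norm at most $CO_\alpha$, by (F1) and (6). For nonempty $G_\beta$, inequalities (7) and (8) give
$$\|D^\alpha\hat f_{(G_\beta\cap\hat M_\beta)\setminus M}\|_\infty\le CO_\alpha+\theta_{\alpha\beta}(G_\beta)\operatorname{pen}_\beta(\hat M_\beta).$$
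The definition of $\hat B_\beta$ gives
$$\|D^\alpha\hat f_{(G_\beta\cap M)\setminus\hat M_\beta}\|_\infty\le O_\alpha+\theta_{\alpha\beta}(G_\beta)\hat B_\beta(\hat M_\beta).$$
By (10), these two bounds add up to at most $CO_\alpha+\hat R_\alpha$. With (9), we obtain
$$\|D^\alpha(\hat f-f)\|_\infty\lesssim O_\alpha.$$

Next, (8)–(10) give $\operatorname{pen}_0(\hat M_\beta,G_\beta)\le\hat R_0\lesssim O_0$. By (3), each piece $\Lambda$ of $\hat M_\beta$ satisfies $S(W_0(\Lambda\cap G_\beta))\lesssim O_0$. At most $2|\mathcal A|$ such sets make up $\hat\Lambda$, and $N\le4^dW_0(\hat\Lambda)$. Thus $S(N)\lesssim O_0$.

**(Part 4: The value of the oracle.)** It remains to show $O_\alpha\lesssim\Pi R$, where $R=R_\alpha(b)$. If $R=0$, then $b=0$ and the empty model works. Otherwise define $W_*$ by $S(W_*)=2R$ and put $\lambda=R/W_*$. The set
$$X=\{j:2^{\alpha\cdot j}b_j>\lambda2^{w_\alpha(j)}\}$$
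minimizes $B_\alpha+\lambda W_\alpha$ term by term. By (2), some set has $B_\alpha\le2R$ and $W_\alpha\le W_*$. Hence $B_\alpha(X)+\lambda W_\alpha(X)\le3R$. In particular $X$ is finite, $B_\alpha(X)\le3R$ and $S(W_\alpha(X))\lesssim R$.

For $j\in X\setminus\mathcal J$ we have $2^{\alpha\cdot j}\le\sqrt{2^{-J}W_\alpha(X)}$. Assumption 2 then gives
$$B_\alpha(X\cap\mathcal J)\le3R+\sigma\sqrt{W_\alpha(X)/n}\lesssim R.$$
Apply Lemma 2(ii) to $X\cap\mathcal J$, which is lattice-convex when $b$ is log-concave. This gives $O_\alpha\lesssim\Pi R$.

If $b$ is known, add $X\cap\mathcal J$ as a piece of length $h(X\cap\mathcal J)$, for each $\alpha$ with $0<R_\alpha(b)<\infty$. Lemma 2(i) remains true, and (3) gives $O_\alpha\lesssim R$. ∎

### Proof of Corollary 4

By scaling, take $L=1$. Write $\gamma=\gamma_\alpha\in(0,1/2)$ and $q=q_\alpha$. On $[0,\infty)^d$ define
$$F(x)=\max\{\varphi(x)-\alpha\cdot x,\ 1-w_\alpha(x)\}.$$
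This function is convex, piecewise linear and coercive. On the ray through $x\in\Delta$ it has a unique minimum, of value $(\varphi(x)-\alpha\cdot x)/(\varphi(x)+\alpha\cdot x+1)$. So $\min F=\mu:=\gamma/(1-\gamma)$. The minimizers form a polytope $P$ that avoids the origin and meets each ray at most once. Its radial projection is the set defining $q$, so $\dim P=q$.

By (F3) and Lipschitz continuity, $F-\mu\asymp\operatorname{dist}(\cdot,P)$. For $T\ge1$ and $t\ge\sqrt d$, the number of points of $\mathbb N^d$ within distance $t$ of $TP$ lies between $cT^q$ and $CT^qt^d$. With $\lambda=2^{-T}$, it follows that
$$\min_\Lambda\{B_\alpha(\Lambda)+\lambda W_\alpha(\Lambda)\}=\sum_j2^{-TF(j/T)}\asymp\lambda^\mu T^q.\tag{11}$$

Put $\rho=\varepsilon^\gamma(\log(1/\varepsilon))^{q(1-\gamma)}$, $\lambda=\varepsilon/\rho$ and $W=\rho/\lambda$. For small $\varepsilon$ we have $T\asymp\log W\asymp\log(1/\varepsilon)$. So (11) is of order $\rho=\lambda W$. Also
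$$\log((1+W)/\delta)\asymp\log(1/(\varepsilon\delta))\asymp\log(\bar n/\delta),$$
which gives $S(W)\asymp\rho$.

The minimizer in (11) has $B_\alpha\lesssim\rho$ and $W_\alpha\lesssim W$. Every $\Lambda$ has $B_\alpha(\Lambda)\gtrsim\rho$ or $W_\alpha(\Lambda)\gtrsim W$. Hence $R_\alpha(b)\asymp\rho$. The profile is log-concave, so Theorem 3 applies with $\Pi=1$. For $\alpha=0$ it gives $S(N)\lesssim S(W)$, and so $N\lesssim W=\rho^2/\varepsilon$. ∎

## C Proofs of Section 5

### C.1 Band-limited bumps

Fix a smooth $\eta\ge0$ supported in $[3/4,5/4]$, with $\eta(1)=1$. For the given $\alpha$, define
$$\phi_j(x)=\prod_{i=1}^d\Big(2^{-j_i}\sum_{k\ge1}\eta(2^{-j_i}k)\cos(2\pi kx_i-\alpha_i\pi/2)\Big).$$
The multiplier of $K_j$ equals one on the spectrum of $\phi_j$. Thus $K_{j'}*\phi_j=\mathbf 1_{j=j'}\phi_j$, and the $\phi_j$ are orthogonal. Direct computation and Poisson summation give, for $\beta\in\{0,\alpha\}$,
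$$\|\phi_j\|_2^2\lesssim2^{-|j|},\qquad D^\alpha\phi_j(0)\gtrsim2^{\alpha\cdot j},\qquad|D^\beta\phi_j(x)|\lesssim2^{\beta\cdot j}\prod_i(1+2^{j_i}|x_i|)^{-2}.\tag{12}$$
Here and below $|x_i|$ is the distance to the nearest integer.

### C.2 Proof of Theorem 5

**(Part 1: One peak.)** Let $R=R_\alpha(b)$, and define $W_*$ by $S(W_*)=R/2$. Put $\lambda=R/W_*$ and $t=\log((1+W_*)/\delta)$. Let $h\ge0$ be the largest integer with $W_\alpha(\mathcal J_h)\le W_*/2$. Then $t\lesssim h+\log(1/\delta)$. We claim that
$$\sum_{|j|\ge h}\min\{2^{\alpha\cdot j}b_j,\ \lambda2^{w_\alpha(j)}\}\ge R/2.$$
Let $X$ be the set of indices in this sum where the second entry is strictly smaller. If $W_\alpha(X)\ge W_*/2$, the claim is immediate. Otherwise $W_\alpha(X\cup\mathcal J_h)\le W_*$. Then (2) forces $B_\alpha(X\cup\mathcal J_h)\ge R/2$, which again proves the claim.

We can therefore choose a finitely supported array $(a_j)_{|j|\ge h}$ with
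$$0\le a_j\le\min\{b_j,\lambda2^{\alpha\cdot j+|j|}\},\qquad\sum_j2^{\alpha\cdot j}a_j=R/4.$$
By (12), the function $g=\sum_ja_j\phi_j$ satisfies
$$D^\alpha g(0)\gtrsim R,\qquad\|g\|_2^2\lesssim\sum_ja_j^22^{-|j|}\le\lambda R/4=\sigma^2t/n.\tag{13}$$

**(Part 2: Many peaks.)** Let $U=\max\{1,\lfloor c_12^{h/d}\rfloor\}$ and $\rho=1/(4dU)$. Draw $z=(z_1,\dots,z_U)$ uniformly from the tuples in $(\mathbb T^d)^U$ whose points are pairwise $\rho$-separated in every coordinate. This law is exchangeable. Given the other points, $z_U$ is uniform on a set of measure at least $1-2d\rho U=1/2$.

Set $f_z=c_2\sum_ug(\cdot-z_u)$, and let $f_{z\setminus u}$ be the same sum without its $u$-th term.

Suppose $U\ge2$. Every $j$ with $a_j>0$ has a coordinate $i$ with $2^{j_i}\rho\ge2^{h/d}\rho\ge1/(4dc_1)$. For small $c_1$, the decay in (12) along that coordinate gives
$$\sup_x\sum_u|\phi_j(x-z_u)|\lesssim1,\qquad|D^\alpha g(z_u-z_{u'})|\le\tfrac12D^\alpha g(0)\quad(u\ne u').$$
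The first bound also holds when $U=1$. So for small $c_2$, all the functions $f_z$ and $f_{z\setminus u}$ belong to $\mathcal H(b)$. Evaluating at the points $z_u$ shows that their $\alpha$-th derivatives are pairwise at uniform distance at least $3\omega$, where $\omega=c_2D^\alpha g(0)/6$.

**(Part 3: Information.)** Suppose an algorithm has error at most $\omega$ with probability at least $1-\delta$ on all of $\mathcal H(b)$. Let $E_u$ be the event $\|\hat u-D^\alpha f_{z\setminus u}\|_\infty\le\omega$. These events are disjoint, and each implies failure under $f_z$. By exchangeability,
$$p:=\mathbb E_z\mathbb P_{f_{z\setminus U}}(E_U)\ge1-\delta,\qquad p':=\mathbb E_z\mathbb P_{f_z}(E_U)\le\delta/U.$$
Data processing and convexity of the Kullback–Leibler divergence give
$$\mathbb E_z\mathrm{KL}(\mathbb P_{f_{z\setminus U}}\|\mathbb P_{f_z})\ge p\log(1/p')-\log2\ge\tfrac14\log(U/\delta)\gtrsim t.$$

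Under $f_{z\setminus U}$, the law of the queries does not depend on $z_U$. The conditional density of $z_U$ is at most $2$. By the chain rule and (13), the left side equals
$$\frac{c_2^2}{2\sigma^2}\sum_{i=1}^n\mathbb E\,g(x_i-z_U)^2\le\frac{c_2^2n\|g\|_2^2}{\sigma^2}\lesssim c_2^2t.$$
This is a contradiction for a small enough constant $c_2$. Since $\omega\gtrsim R$, the theorem follows. ∎

### C.3 Proof of Theorem 6

**(Part 1: The instances.)** Use the bumps with $\alpha=0$. Let $h=\lfloor\frac12\log_2n\rfloor$ and
$$F=\{j:|j|=h,\ \min_ij_i\ge h/(2d)\},\qquad p=|F|\asymp h^{d-1},\qquad k=\lfloor\sqrt{ph}/4\rfloor.$$
Choose $k$ disjoint groups in $F$, each of size $q=\lfloor p/k\rfloor\ge p/(2k)$. Let $V$ consist of one uniform element from each group, chosen independently. Put
$$a=c_3\sigma\sqrt{2^h/n},\qquad f_{z,V}=a\sum_{j\in V}\phi_j(\cdot-z).$$

Let $\bar V$ be the set of indices that are coordinatewise below an element of $V$, and set $b^V=Ca\mathbf 1_{\bar V}$. Then $f_{z,V}\in\mathcal H(b^V)$, and Assumption 2 holds for large $n$. Since $W_0(\bar V)\le2^dk2^h$,
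$$0<R_0(b^V)\lesssim a\sqrt{kh}.\tag{14}$$

By (12), for some $c_4>0$ we have $f_{z,V}(z)\ge4c_4ak$. Also $|f_{z,V}(x)|\le c_4ak$ whenever $\max_i|x_i-z_i|\ge C2^{-h/(2d)}$. Take a grid with this separation and at least $c2^{h/2}$ points.

For a grid point $z$, let $E_z$ be the event that $z$ is the only grid point where $\hat f>2c_4ak$. An error of at most $c_4ak$ under $f_{z,V}$ implies $E_z$. The events are disjoint, so we can fix $z$ with $\mathbb P_0(E_z)\lesssim2^{-h/2}$, where $\mathbb P_0$ is the law under $f=0$.

**(Part 2: The design.)** For $j,j'\in F$, define
$$\Gamma_{jj'}=\frac{a^2}{\sigma^2}\sum_{i=1}^n|\phi_j\phi_{j'}|(x_i-z).$$
By (12), $\int|\phi_j\phi_{j'}|\lesssim\prod_i2^{-\max(j_i,j_i')}=2^{-h-\|j-j'\|_1/2}$. For small $c_3$, each row sum of $\Gamma$ therefore has mean at most $1/2$. It is a sum of independent nonnegative terms bounded by $Cp2^h/n$, so its variance is at most $Cp2^h/n$. By Chebyshev's inequality, all row sums are at most $1$, except with probability $O(p^22^h/n)=o(1)$.

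**(Part 3: Second moment.)** Fix a design with this property. The likelihood ratio of the mixture over $V$ with respect to $\mathbb P_0$ has second moment at most
$$\mathbb E_{V,V'}\exp\Big(\sum_{j\in V}u_j\Big),\qquad u_j=\sum_{j'\in V'}\Gamma_{jj'},$$
where $V'$ is an independent copy of $V$. We have $0\le u_j\le1$ and $\sum_{j\in F}u_j\le k$. Average over $V$ group by group, using $e^u\le1+2u$ on $[0,1]$. The second moment is then at most $e^{2k/q}\le e^{4k^2/p}\le e^{h/4}$.

By Cauchy–Schwarz, and since $\frac14<\frac12\log2$,
$$\mathbb E_V\mathbb P_{f_{z,V}}(E_z)\le o(1)+C\sqrt{e^{h/4}2^{-h/2}}=o(1).$$
So for some $V$, the error exceeds $c_4ak$ with probability at least $1/2$. By (14), $ak/R_0(b^V)\gtrsim\sqrt{k/h}\asymp(\log n)^{(d-2)/4}$. ∎

## D Fundamental results

**(F1) Bernstein's inequality for trigonometric polynomials.** If $T$ has degree at most $N_i$ in the variable $x_i$, then $\|\partial_iT\|_\infty\le2\pi N_i\|T\|_\infty$. Hence $\|D^\alpha K_j*f\|_\infty\lesssim2^{\alpha\cdot j}b_j$ on $\mathcal H(b)$. Also, if all the degrees are at most $N\ge1$, then $\|T\|_\infty$ is at most twice the maximum of $|T|$ on a regular grid of $(CN)^d$ points.

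**(F2) Bernstein's inequality for sums** (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). Let $U_1,\dots,U_n$ be independent, with $\mathbb E|U_i|^p\le\frac{p!}2Vc^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_i(U_i-\mathbb EU_i)\Big|\le\sqrt{2Vt/n}+ct/n.$$

**(F3) Hoffman's error bound** (Hoffman, 1952). Let $F$ be a maximum of finitely many affine functions that attains its minimum over a polyhedron, with set of minimizers $P$. There is $c>0$ such that $F(x)-\min F\ge c\operatorname{dist}(x,P)$ on that polyhedron.
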